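# WHEN DOES THE BOOTSTRAP WORK FOR A STRAIGHT BOUNDARY ON A GRID? A DIOPHANTINE CRITERION

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent observations on an $n\times n$ grid follow one unknown distribution below a line of slope $a$ and another above it. Krishnamoorthy and Carlstein proposed a bootstrap for their nonparametric estimator of such a boundary, and supported it by simulation. For the Cramér–von Mises version of the estimator, we determine exactly when this bootstrap is consistent for the law of the number of misclassified nodes.

Let the contrast $\delta_n$ between the distributions be fixed, or decrease to zero more slowly than $1/n$. Under regularity conditions on the distributions, the bootstrap is consistent if and only if
$$\min_{q\ge1}\{q/(n\delta_n^2)+n\,\mathrm{dist}(qa,\mathbb Z)\}\to\infty .$$
Hence it fails for every line at fixed contrast. It works at every vanishing contrast exactly when $a$ is badly approximable, and for almost every slope exactly when $\sum\delta_n^2/n<\infty$.

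When the criterion fails, no method estimates the law of the error locally uniformly. Nevertheless, a zone built from permutation tests covers all misclassified nodes with prescribed probability in finite samples, and it contains $O_P(\delta_n^{-2})$ nodes whatever the slope.

## 1. INTRODUCTION

**1.1 The Problem.** Let $\Theta$ be a fixed line meeting the open unit square. After exchanging the axes if necessary, it is the graph of $u\mapsto au+b$ with $|a|\le1$. Let $\lambda\in(0,1)$ be the area of the part of the square below it. We use integer coordinates for the grid $I:=\{1,\dots,n\}^2$, and put
$$N:=n^2,\qquad S_n:=\{(x,y)\in I:\ y\le ax+nb\}.$$
The observations $\{X_i:i\in I\}$ are independent, with distribution function $F_n$ on $S_n$ and $G_n$ elsewhere. The line and both distributions are unknown. We write $|T|$ for the number of nodes in $T$, and $\circ$ for symmetric difference.

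Carlstein and Krishnamoorthy (1992) showed how to estimate the boundary. To assess the variability of the estimate, Krishnamoorthy and Carlstein (1992) [hereafter K&C] introduced a bootstrap and its graphical summary, the *indifference zone*. Their evidence was a simulation with a straight boundary in the plane. We ask when the procedure is right in that setting.

**1.2 The Estimator and Its Bootstrap.** The candidate family $\mathcal T_n$ consists of all nonempty proper subsets of $I$ that are cut off by a half-plane. Let $\hat H$ be the empirical distribution function (e.c.d.f.) of all the data, and let $\|\cdot\|$ be the norm of $L^2(\hat H)$. For $T\in\mathcal T_n$, let $\Delta_T$ be the e.c.d.f. on $T$ minus the e.c.d.f. on $T^c$, and set
$$V(T):=\sum_{i\in T}\big(\mathbb I\{X_i\le\cdot\,\}-\hat H\big)=\frac{|T||T^c|}{N}\,\Delta_T .$$
The estimator $\hat S$ maximizes $\|V(T)\|$ over $\mathcal T_n$, with any fixed rule for ties between partitions. This is K&C's criterion with the root-mean-square (Cramér–von Mises) norm. Since $V(T^c)=-V(T)$, only the partition is determined. We label its sides so that the *number of misclassified nodes* $M:=|\hat S\circ S_n|$ is at most $N/2$.

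Let $\hat F$ and $\hat G$ be the e.c.d.f.s on $\hat S$ and $\hat S^c$. The bootstrap draws new data from the model $(\hat F,\hat G;\hat S)$ and recomputes the estimator. Call the result $\hat S^*$, labelled so that $M^*:=|\hat S^*\circ\hat S|\le N/2$. We work with exact bootstrap probabilities $\mathbf P^*$. For $0<\alpha<1$, the indifference zone and its target are
$$Z^*:=\{i:\tfrac\alpha2\le \mathbf P^*(i\in\hat S^*)\le1-\tfrac\alpha2\},\qquad Z:=\{i:\tfrac\alpha2\le \mathbf P(i\in\hat S)\le1-\tfrac\alpha2\}.$$
We call the bootstrap *consistent* if
$$\sup_t|\mathbf P^*(M^*\le t)-\mathbf P(M\le t)|\to0\quad\text{in probability.}$$

**1.3 Regularity Conditions.**

REGULARITY CONDITION (R.1): [Contrast]

Either $\delta_n\equiv1$ and $(F_n,G_n)$ does not depend on $n$ (*fixed contrast*), or $\delta_n\in(0,1]$ is nonincreasing, $\delta_n\to0$ and $n\delta_n\to\infty$ (*vanishing contrast*).

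REGULARITY CONDITION (R.2): [Direction of Change]

$F_n$ and $G_n$ are continuous, and uniformly on $\mathbb R$,
$$F_n\to F,\qquad G_n\to G,\qquad (F_n-G_n)/\delta_n\to\Delta.\tag{1}$$
With $H:=\lambda F+(1-\lambda)G$, we have $\beta:=\int\Delta^2dH>0$. At fixed contrast, $\Delta\ne0$ $H$-almost everywhere.

REGULARITY CONDITION (R.3): [Overlap]

Both Kullback–Leibler divergences between $F_n$ and $G_n$ are $O(\delta_n^2)$.

For example, all three conditions hold for unit-variance normal distributions whose means differ by $\delta_n$, with $\delta_n$ as in R.1. The procedures themselves do not use $\delta_n$.

**1.4 Earlier Work and the Present Results.**

*Bootstrapping:* For a change-point in one dimension, bootstrap procedures were justified by Dümbgen (1991) and by Antoch, Hušková and Veraverbeke (1995). There the design looks the same from every interior node. For random designs, Seijo and Sen (2011) studied the failure of standard bootstraps and a remedy by smoothing. Kang et al. (2022) obtained the limit law and a valid parametric bootstrap for a change-plane, and Lee et al. (2021) obtained a Gaussian argmax limit for a shrinking jump. These change-plane results rely on continuously distributed covariates, and do not apply to a grid.

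For grids, Hall and Raimondo (1997, 1998) showed that rates of approximation to a boundary depend on arithmetic properties of its slope. Su, Chen and Wang (2026) gave error bounds for general fixed designs and Vapnik–Chervonenkis (VC) classes. These are results about rates of convergence. Section 2 gives a limit law, and a necessary and sufficient condition for bootstrap consistency at each individual line. Two general ideas lie behind the necessity proof: bootstrap consistency requires local stability of the sampling law (Beran 1997), and an edge of the parameter space can destroy that stability (Andrews 2000). Here the lattice itself creates such edges.

*Confidence Zones:* Hore and Ramdas (2026a) obtain exact confidence sets for a change-point by permuting the data on each side of a candidate; see Hore and Ramdas (2026b) for optimal lengths in one dimension. Section 3 borrows this construction. Our contribution there is a bound on the size of the resulting planar zone, valid for every slope.

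Curved boundaries, higher dimensions and other norms are not treated.

## 2. VALIDITY OF THE BOOTSTRAP

**2.1 Motivation.** Write $\langle z\rangle$ for the distance from $z$ to the nearest integer. Heuristically, the estimator misclassifies about $\delta_n^{-2}$ nodes, which would fill a strip along $\Theta$ of length $n$ and thickness $1/(n\delta_n^2)$. For each fraction $p/q$ in lowest terms, the grid is a union of rows of slope $p/q$, spaced $1/q$ apart. The boundary crosses about $n|qa-p|$ of these rows.

Suppose that it crosses only a few, and that the rows are at least as far apart as the strip is thick. Then the estimation error is enough to change the pattern of nodes near the boundary, and the bootstrap simulates the wrong pattern. This suggests the index
$$\kappa_n:=\min_{q\ge1}\Big\{\frac{q}{n\delta_n^2}+n\langle qa\rangle\Big\}.$$

**2.2 The Limit Field.** Define
$$\psi(z):=\int\Delta(t)\,[\mathbb I\{z\le t\}-H(t)]\,dH(t),\qquad \tau^2:=\int\psi^2dH .$$
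The function $\psi$ is bounded and continuous, with $H$-mean zero. As a function of $H(z)$ it is absolutely continuous, with derivative $-\Delta(H^{-1}(\cdot))$. Hence $\tau>0$, and at fixed contrast the law of $\psi(X)$ has no atoms under $F$ or $G$.

Let $J:=\{u\in[0,1]:0\le au+b\le1\}$, with length $|J|$, and let $\mathcal W$ be white noise on $J\times\mathbb R$. For affine functions $\theta$ on $J$, put
$$Y_\infty(\theta):=\int_{J\times\mathbb R}\big[\mathbb I\{v\le\theta(u)\}-\mathbb I\{v\le0\}\big]\,\big[\tau\,d\mathcal W+\beta(\mathbb I\{v\le0\}-\lambda)\,du\,dv\big].$$

**Proposition 1:** *Almost surely $Y_\infty$ has a unique maximizer $\zeta$. The law of $\zeta$ is equivalent to Lebesgue measure on the plane of affine functions.*

Let $z_s(u)$ be the $s$-quantile of $\zeta(u)$, and let $A_\alpha:=\int_J(z_{1-\alpha/2}-z_{\alpha/2})\,du$. By Proposition 1, $0<A_\alpha<\infty$.

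**2.3 Bootstrap Results.**

**Theorem 1: [Diophantine Criterion]** *Under R.1–R.3, the bootstrap is consistent if and only if $\kappa_n\to\infty$.*

The next two theorems contain the two implications.

**Theorem 2: [Success]** *Assume R.1, R.2 and $\kappa_n\to\infty$. Then $\delta_n^2M\to\int_J|\zeta|$ in distribution, and the bootstrap is consistent. For every $\alpha\in(0,1)$, we have $\delta_n^2|Z|\to A_\alpha$, and $|Z^*|/|Z|\to1$ in probability.*

**Theorem 3: [Failure]** *Assume R.1–R.3 and $\liminf\kappa_n<\infty$.*

*(a) The bootstrap is not consistent.*

*(b) For some constant $R_0$, no statistic estimates the distribution function of $M$ consistently in the supremum norm, uniformly over true regions $S\in\mathcal T_n$ with $|S\circ S_n|\le R_0/\delta_n^2$. This holds even if $F_n$ and $G_n$ are known.*

*(c) Suppose also that*
$$n^\gamma\delta_n\ \text{ is nondecreasing for some }\gamma\in[0,\tfrac12),\tag{2}$$
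*as is true at fixed contrast. Then, for every sufficiently small $\alpha$, the ratio $|Z^*|/|Z|$ does not tend to 1 in probability.*

**Corollary 1:** *Under R.1–R.3, the slopes for which the bootstrap is consistent are as shown in Table 1. Moreover, it is consistent in every vanishing-contrast model satisfying these conditions if and only if $a$ is badly approximable, that is, $\inf_q q\langle qa\rangle>0$.*

TABLE 1: Slopes for Which the Bootstrap Is Consistent.

| Contrast | Slopes |
|---|---|
| fixed | none |
| vanishing, $\sum\delta_n^2/n=\infty$ | a set of measure zero |
| vanishing, $\sum\delta_n^2/n<\infty$ | almost all |
| $\delta_n=n^{-\gamma}$, $0<\gamma<1/2$ | those with $q^{1/(1-2\gamma)}\langle qa\rangle\to\infty$ as $q\to\infty$ |
| $\delta_n=n^{-1/2}$ | the irrationals |
| $n\delta_n^2\to0$ | all |

*Example:* K&C simulated the line through $(0.67,0)$ and $(0.40,1)$, which has $a=-27/100$ after the axes are exchanged. Here $1\le n\delta_n^2\kappa_n\le100$, so consistency holds exactly when $n\delta_n^2\to0$. For the nearby slope $\sqrt3-2\approx-0.268$, a quadratic irrational, it holds at every vanishing contrast.

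**2.4 Proofs: Preliminary Lemmas.** Write $\delta=\delta_n$ and $\sigma:=\min(\lambda,1-\lambda)/2$. Call $S\in\mathcal T_n$ *balanced* if $\min(|S|,|S^c|)\ge\sigma N$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Theta,F,G,\Delta$. Lemmas 1–5 make no assumption on the slope.

**Lemma 1:** *If $S$ is balanced and $r\ge1$, then the set*
$$B(S,r):=\bigcup\{T\circ S:\ T\in\mathcal T_n,\ |T\circ S|\le r\}$$
*has at most $Cr$ nodes.*

The case $r=1$ is known from the theory of threshold functions; see Alekseyev, Basova and Zolotykh (2015).

*Proof:* We may assume that $r/N$ is below a small constant, so that $n$ is large. By symmetry, take $S=\{y\le f(x)\}$, where $f$ is affine with slope $a'\in[-1,1]$. By balance, there is an interval $K\subset[1,n]$ of length $cn$ on which $cn\le f\le(1-c)n$.

Any $T$ with $|T\circ S|\le r$ has the form $\{y\le f'(x)\}$ with $f'$ affine. Otherwise $T$ would meet every column in a top segment, and would differ from $S$ at $cn$ or more nodes in each column of $K$.

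Let $Q$ be one eighth of the length of $K$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le Q$ and $|qa'-p|\le1/Q$. Each *row* $\{qy-px=j\}$, $j\in\mathbb Z$, has exactly one lattice point in any $q$ consecutive columns. Put
$$g:=qf-px,\qquad g':=qf'-px,\qquad s:=\max_{[1,n]}|g'-g|.$$
The function $g$ varies by at most $C$ on $[1,n]$, and by at most 1 over $q$ consecutive columns.

Since $g'-g$ is affine, it has constant sign and modulus at least $cs$ on one of the end quarters of $K$. That quarter contains at least $cn/q$ disjoint blocks of $q$ columns. Throughout each block, at least $\min(cs,cnq)-3$ rows lie between the two lines and inside the square. Thus
$$r\ge(cn/q)\,[\min(cs,cnq)-3].$$
Because $r/N$ is small, this gives $s\le C(1+rq/n)$. So $B(S,r)$ meets at most $C(1+rq/n)$ rows.

On any row, each of $S$ and $T$ is an initial or a final segment. Their difference therefore lies within $r$ places of an end of the row or of the cut point of $S$. Consequently $B(S,r)$ has at most $\min(4r,2n/q)$ nodes in each row. Multiply the two bounds. □

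**Lemma 2:** *Let $e_i\in[-1,1]$, $i\in I$, be either (i) independent and centered, or (ii) obtained by independent uniform permutations, within $S$ and within $S^c$, of fixed numbers that sum to zero on each of these sets. Put $e(T):=\sum_{i\in T}e_i$. For $T_0\in\mathcal T_n$ and $B\subset I$, the variable*
$$\max\{|e(T)-e(T_0)|:\ T\in\mathcal T_n,\ T\circ T_0\subset B\}$$
*has sub-Gaussian norm at most $C|B|^{1/2}$.*

*Proof:* By Hoeffding (1963, Theorems 2 and 4), $e(T)-e(T')$ has sub-Gaussian norm at most $C|T\circ T'|^{1/2}$. In case (ii), it is a signed sum of four sample totals drawn without replacement. Half-planes form a VC class, so the family in question can be covered by $(C/\varepsilon)^C$ Hamming balls of radius $\varepsilon|B|$. Chaining gives the result (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.2.4). □

**Lemma 3:** *Suppose that the data are fixed values permuted uniformly within $S$ and within $S^c$, and put $h:=\|\Delta_S\|$. Then*
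$$\mathbf E\big[\max_T\|V(T)\|-\|V(S)\|\big]\le C\sqrt N.$$
*If $S$ is balanced and $h>0$, there is a variable $U\ge0$ such that $\mathbf P(hU>t)\le C/t$ for all $t>0$, and*
$$\|V(T)\|-\|V(S)\|\le U-\tfrac12\sigma h|T\circ S|\qquad\text{whenever }|T\circ S|\le N/2.\tag{3}$$

*Proof:* Let $e_i$ be $\mathbb I\{X_i\le\cdot\}$ minus the e.c.d.f. of the region containing $i$. With $\lambda_n:=|S|/N$, we have $e(S)=0$ and
$$V(T)=\rho(T)\Delta_S+e(T),\qquad \rho(T):=(1-\lambda_n)|T\cap S|-\lambda_n|T\setminus S|.$$
As in K&C's Proposition 2,
$$\rho(S)-\rho(T)=(1-\lambda_n)|S\setminus T|+\lambda_n|T\setminus S|,\qquad\rho(T^c)=-\rho(T).$$
Thus $|\rho(T)|\le\rho(S)$ always, and $|\rho(T)|\le\rho(S)-\sigma|T\circ S|$ in the situation of (3).

Apply Lemma 2(ii) at each argument of the e.c.d.f.s, and integrate against the nonrandom $\hat H$. With $B=I$, this proves the first assertion. With Lemma 1, it gives
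$$\mathbf E\max_{|T\circ S|\le r}\|e(T)\|^2\le Cr\qquad(r>0).\tag{4}$$
Take $U:=\max_T[\|e(T)\|-\sigma h|T\circ S|/2]$. If $hU>t$, then for some $j\ge0$ the maximum of $\|e(T)\|$ over $|T\circ S|\le2^jt/h^2$ exceeds $c2^jt/h$. By (4), this has probability at most $\sum_jC2^{-j}/t$. □

Lemma 3 applies to independent data after conditioning on the two unordered samples.

To treat the true and bootstrap models together, call a deterministic sequence of models $(F_n',G_n';S_n')$ *admissible* if $F_n',G_n'$ satisfy (1), $S_n'\in\mathcal T_n$, and $\delta^2|S_n'\circ S_n|$ is bounded. The distributions may be discrete, and $n$ may run through a subsequence. For such a sequence we write $S=S_n'$, define $M$ and $Z$ within that model, and put $m(T):=\delta^2|T\circ S|$.

The sets $T\times(-\infty,t]$ form a VC class of bounded index. Symmetrization and chaining therefore give
$$\sup_{T,t}\Big|\sum_{i\in T}[\mathbb I\{X_i\le t\}-\mathbf P(X_i\le t)]\Big|=O_P(\sqrt N).\tag{5}$$
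Hence, for an admissible sequence, $\hat H\to H$ and $\Delta_S/\delta\to\Delta$ uniformly in probability. So $h^2/\delta^2\to\beta$ in probability. By (3), $M\le2U/(\sigma h)$, and thus
$$\limsup\mathbf P(\delta^2M>R)\le C/R\qquad(R>0).\tag{6}$$

**Lemma 4:** *Suppose that, in the true model, events $E_n$ have probabilities bounded away from zero along a subsequence. Then one can choose a sample point in each $E_n$ so that the resulting sequence $(\hat F,\hat G;\hat S)$ is admissible.*

*Proof:* By (6), $\delta^2|\hat S\circ S_n|=O_P(1)$. By (5),
$$\sup|\hat F-F_n|=O_P(N^{-1/2})+O_P(M\delta/N)=o_P(\delta),$$
and likewise for $\hat G$. Choose $R$ large and let $\eta_n\to0$ slowly. Then $E_n$ eventually meets the event on which $\delta^2M\le R$ and both estimation errors are at most $\eta_n\delta$. □

For an admissible sequence, define $\psi_n$ as $\psi$ was defined, but replace $H(t)$ inside the square brackets by $\lambda_nF_n'(t)+(1-\lambda_n)G_n'(t)$. Put
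$$\xi_i:=\begin{cases}\delta\psi_n(X_i),&i\notin S,\\-\delta\psi_n(X_i),&i\in S,\end{cases}\qquad Y(T):=\sum_{i\in T\circ S}\xi_i .$$
The $\xi_i$ are independent and bounded by $C\delta$. Their means are $-(\lambda\beta+o(1))\delta^2$ outside $S$, and $-((1-\lambda)\beta+o(1))\delta^2$ inside $S$. At vanishing contrast, their variances are $(\tau^2+o(1))\delta^2$. The estimator maximizes
$$D(T):=\frac{\|V(T)\|^2-\|V(S)\|^2}{2N\lambda_n(1-\lambda_n)} .$$

**Lemma 5:** *For each admissible sequence and each $R$, we have $\max_{m(T)\le R}|D(T)-Y(T)|\to0$ in probability.*

*Proof:* Let $\hat\psi(z):=\delta^{-1}\int\Delta_S(t)[\mathbb I\{z\le t\}-\hat H(t)]\,d\hat H(t)$. Expanding the square gives
$$D(T)=\delta\sum_{T\setminus S}\hat\psi(X_i)-\delta\sum_{S\setminus T}\hat\psi(X_i)+\frac{\|V(T)-V(S)\|^2}{2N\lambda_n(1-\lambda_n)} .$$
By (4), the last term is uniformly $O_P(1/(N\delta^2))=o_P(1)$.

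The function $\Delta$ is continuous and vanishes at $\pm\infty$. Approximating it by step functions shows that $\hat\psi\to\psi$ uniformly in probability. Thus $\phi:=\hat\psi-\psi_n$ satisfies $\sup|\phi|=o_P(1)$.

The average of $\hat\psi(X_i)$ over $S$ is $(1-\lambda_n)h^2/\delta$. That of $\psi_n(X_i)$ is $(1-\lambda)\beta\delta+o(\delta)+O_P(N^{-1/2})$. So the average of $\phi(X_i)$ over $S$ is $o_P(\delta)$, and the same holds over $S^c$. These averages contribute $o_P(1)$ to $D-Y$.

Finally, $\phi$ is determined by the two unordered samples. Conditionally on them, Lemmas 1 and 2(ii) bound the contribution of the centered values by $\delta\sup|\phi|\cdot O_P(1/\delta)=o_P(1)$. □

**2.5 Proofs: Sufficiency.**

*Proof of Proposition 1:* The increments of $Y_\infty$ have variance $\tau^2\int_J|\theta-\theta'|$, so the process has a continuous version. By scaling, the expected supremum of the modulus of its centered part over $\int_J|\theta|\le R$ is $C\sqrt R$. Its mean is at most $-c\int_J|\theta|$. Markov's inequality and the Borel–Cantelli lemma along $R=2^j$ show that $Y_\infty\to-\infty$ at infinity. A maximizer therefore exists. It is unique because the increments are nondegenerate (Kim and Pollard 1990, Lemma 2.6).

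Now replace $\mathbb I\{v\le0\}$ in the drift by $\mathbb I\{v\le\theta_0(u)\}$. This is a square-integrable change, so the Cameron–Martin theorem gives an equivalent law. White noise is invariant under shears, so the new maximizer is distributed as $\zeta+\theta_0$. The law of $\zeta$ is thus equivalent to all its translates. By Fubini's theorem, it is equivalent to Lebesgue measure. □

*Proof of Theorem 2:* At fixed contrast, Dirichlet's theorem gives $\kappa_n\le2$. So the contrast vanishes. Use the coordinates
$$u=x/n,\qquad v=n\delta^2(y-ax-nb).$$
They carry $\mathbb Z^2$ to a translate of a lattice of covolume $\delta^2$. Its dual vectors are $(n(qa-p),\,q/(n\delta^2))$ with $p,q\in\mathbb Z$. The nonzero ones have length at least $\min(n,\kappa_n/2)$, which tends to infinity.

By Poisson summation, $\delta^2$ times the lattice sum of a smooth compactly supported function tends to its integral. Also $y/n=au+b+v/(N\delta^2)$, and $N\delta^2\to\infty$. Hence the measure with mass $\delta^2$ at each node converges vaguely to Lebesgue measure on $J\times\mathbb R$.

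Write $T_\theta:=\{i:v_i\le\theta(u_i)\}$. It follows that
$$\delta^2|T_\theta\setminus T_{\theta'}|\to\int_J(\theta-\theta')^+,\tag{7}$$
uniformly for $\theta,\theta'$ in compact sets.

For large $n$, every candidate $T$ with $\delta^2|T\circ S_n|\le R$ is some $T_\theta$, by the argument at the start of Lemma 1. Moreover, $\theta$ lies in a compact set depending only on $R$. Indeed, if $\max_J|\theta|\ge s$, then $T_\theta\circ S_n$ contains all nodes in one of four fixed rectangles of area $s|J|/8$.

Take any admissible sequence, and write $S=T_{\theta_n}$ and $\hat S=T_{\theta_n+\zeta_n}$. Then $\theta_n$ is bounded, and $\zeta_n$ is tight by (6). By (7) and Lindeberg's theorem, the finite-dimensional laws of $\theta\mapsto Y(T_{\theta_n+\theta})$ converge to those of $Y_\infty$.

A compact set of $\theta$'s splits into $O(\varepsilon^{-2})$ pieces, on each of which the candidates differ only within a set of $C\varepsilon/\delta^2$ nodes. By Lemma 2(i), the largest oscillation over a piece has expectation $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. So the processes converge weakly, uniformly on compact sets. Lemma 5 and the argmax theorem (van der Vaart and Wellner 1996, Theorem 3.2.2) give $\zeta_n\to\zeta$ in distribution.

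Therefore $\delta^2M\to\int_J|\zeta|$. The limit law is continuous by Proposition 1, so the distribution functions converge uniformly. Weak convergence to an absolutely continuous planar law is also uniform over half-planes. Hence, uniformly in $i$,
$$\mathbf P(i\in\hat S)=\mathbf P\{\zeta(u_i)\ge v_i-\theta_n(u_i)\}+o(1).$$
The quantiles $z_s(u)$ are jointly continuous. Sandwiching $Z$ between bands bounded by these quantiles gives $\delta^2|Z|\to A_\alpha$.

These limits hold for every admissible sequence, including the true one. If either failed to hold in probability for the bootstrap model, Lemma 4 would produce an admissible sequence for which it fails. □

**2.6 Proofs: Necessity.** Assume R.1–R.3 and $\liminf\kappa_n<\infty$. We construct two families of candidates near $S_n$ that have different error laws. We then show that $\hat S$ falls in each family with nonvanishing probability.

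**Lemma 6:** *Along a subsequence, there are coprime $p,q$, depending on $n$, such that $n|qa-p|$ is bounded and $n\delta_n^2/q$ is bounded away from zero. In addition, either $qa=p$, or $n\delta_n^2/q$ is bounded. Under (2), the lower bound on $n\delta_n^2/q$ can be made as large as desired.*

*Proof:* Put $r_n:=n\delta_n^2$. For some $A$ and infinitely many $n$, there are $p,q$ with $1\le q\le Ar_n$ and $n|qa-p|\le A$. We may take them coprime.

If $a$ is rational, use instead its expression in lowest terms. We have $r_n\ge1/A$ on the subsequence, and $r_n\to\infty$ under (2).

If $a$ is irrational, then $q\to\infty$. Replace $n$ by the least $n'$ with $q\le Ar_{n'}$. Then $q/A\le n'\le n$, and monotonicity of $\delta_n$ gives $r_{n'}\le2r_{n'-1}<2q/A$. Under (2), multiplying $n'$ by a fixed integer $K$ multiplies $r_{n'}$ by a factor between $K^{1-2\gamma}$ and $K$. □

We work along such a subsequence. Number the rows by $j=qy-px-\lfloor qnb\rfloor$, and let $S^0:=\{j\le0\}$. If $qa=p$, then $S^0=S_n$. Otherwise the two sets differ in boundedly many rows, each with $O(\delta^{-2})$ nodes. In both cases $|S^0\circ S_n|=O(\delta^{-2})$.

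Let $S(k,l)$ be obtained from $S^0$ by adding the $k$ leftmost nodes of row 1 and deleting the $l$ rightmost nodes of row 0. Put $L:=\lfloor|J|n/(20q)\rfloor$. By Lemma 6, we can arrange that $\delta^2L$ is bounded away from zero. Under (2), we can arrange that it exceeds any given constant.

**Lemma 7:** *For large $n$, we have $S(k,l)\in\mathcal T_n$ whenever $0\le k,l\le L$. If also $l\ge1$, every $T\in\mathcal T_n$ with $|T\circ S(k,l)|<l$ has the form $S(k',l')$.*

*Proof:* Let $w$ be the increasing affine function of $x$ that maps $nJ$ onto $[0,1]$. Rows with bounded $j$ stay within bounded distance of the line $y=ax+nb$. They therefore cross the square over $w$-intervals tending to $[0,1]$. Consecutive nodes on a row are at most $1/(20L)$ apart in $w$.

Suppose that $g$ is affine and decreasing, with $g(0.2)\le1$ and $g(0.8)\ge0$. Then $g$ is bounded over the square, and lies in $[-1/2,3/2]$ for $-0.1\le w\le1.1$. So $\{j\le g(w)\}$ differs from $S^0$ only in rows 0 and 1, and it is some $S(k',l')$.

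For the first assertion, let $g$ equal 1 just to the left of the $(k+1)$th node of row 1. Let it equal 0 at the $(l+1)$th node from the right of row 0. This $g$ has the properties above and cuts off $S(k,l)$.

For the second, $|T\circ S_n|=o(N)$, so $T=\{j\le g(w)\}$ for some affine $g$, as in Lemma 1. Since $T$ disagrees with $S(k,l)$ at fewer than $l$ nodes:

- it omits a node of row 0 with $w>0.9$;
- it contains a node of row 0 with $w\in[0.8,0.9]$;
- it omits a node of row 1 with $w\in[0.1,0.2]$.

Thus $g$ is decreasing, $g(0.8)\ge0$ and $g(0.2)\le1$. □

When the true region is $S(k,l)$, nearby candidates move along four disjoint *arms* of nodes, corresponding to increasing or decreasing $k$ or $l$. The value $Y(S(k',l'))$ is a partial sum along one arm in row 1 plus a partial sum along one arm in row 0. Each row has one arm outside the true region (type $+$) and one inside it (type $-$). When $k=0$, one arm of type $-$ is missing. This is the source of the failure.

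Let each node represent time $\delta^2$. The partial sums along the arms converge to independent copies of processes $W_+$ and $W_-$, as follows.

- At vanishing contrast, $W_+$ and $W_-$ are Brownian motions with variance parameter $\tau^2$ and drifts $-\lambda\beta$ and $-(1-\lambda)\beta$.
- At fixed contrast, they are random walks with steps $\psi(X)$, $X\sim G$, and $-\psi(X)$, $X\sim F$. The steps have negative means and no atoms. They take both signs, since $F$ and $G$ are equivalent by R.3.

Choose $R>0$ with $\delta^2L\ge6R$, taking $R$ to be an integer at fixed contrast. For $0<\varepsilon<\min(R,1)/4$, define
$$\mathcal A_n:=\{S(k,l):\ \delta^2k\le\varepsilon,\ \delta^2l\in[2R,4R]\},$$
$$\mathcal B_n:=\{S(k,l):\ \delta^2k\in[2R,4R],\ \delta^2l\in[2R,4R]\}.$$
Their *centers* are $S(0,l_0)$ and $S(l_0,l_0)$, where $l_0:=\lceil3R/\delta^2\rceil$.

All these sets are within $O(\delta^{-2})$ nodes of $S_n$. For a true region $S(k,l)$ in either family, define the *box*
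$$\{S(k',l'):\ k'\ge0,\ \delta^2|k'-k|\le R,\ \delta^2|l'-l|\le R\}.$$
By Lemma 7, the box consists of candidates, and contains every candidate with $m(T)\le R$.

We shall use Harris's (1960) inequality: decreasing events of independent real variables are positively correlated.

**Lemma 8:** *Assume vanishing contrast. For each $r>0$ there are $\eta,c_r>0$ such that, for every admissible sequence,*
$$\liminf\mathbf P\{Y(T)\le-\eta\text{ for all }T\text{ with }m(T)\ge r\}\ge c_r .$$
*Consequently $\liminf\mathbf P(\delta^2M\le r)\ge c_r$.*

*Proof:* We have $\mathbf EY(T)\le-cm(T)$. By Lemmas 1 and 2, $\max_{m(T)\le s}|Y(T)-\mathbf EY(T)|$ has second moment at most $Cs$. Summing over dyadic shells, we find $r_1$ such that, with probability at least $1/2$, $Y(T)\le-1$ whenever $m(T)\ge r_1$.

For any $s>0$, Lemma 1 and the VC covering bound let us cover $\{T:r\le m(T)\le r_1\}$ by $K$ Hamming balls of radius $s/\delta^2$. The centers belong to this set, and $K$ does not depend on $n$.

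At a center, $Y$ has negative mean and variance at least $\tau^2r/2$. By the Berry–Esseen theorem, it is below $-2\eta$ with probability at least $1/3$, for a suitable $\eta\in(0,1)$ and large $n$. Apply Lemmas 1 and 2 around that center. For small $s$, they show that the oscillation of $Y$ over the ball exceeds $\eta$ with probability at most $1/12$. Thus $Y\le-\eta$ throughout the ball with probability at least $1/4$.

The events that $Y$ is below a given level on a given family are decreasing in $(\xi_i)$. Harris's inequality gives the first assertion, with $c_r=4^{-K}/2$.

Since $D(\hat S)\ge0$, Lemma 5 and (6) now give $\liminf\mathbf P(\delta^2M\le r)\ge c_r-C/R'$ for every $R'$. Let $R'\to\infty$. □

**Lemma 9:** *Assume vanishing contrast. There are constants $c,C$, depending on $R$ but not on $\varepsilon$, such that admissible sequences satisfy*
$$\liminf\mathbf P(\delta^2M\le2\varepsilon)\ge c\,\varepsilon^{3/2}\quad\text{if the true regions lie in }\mathcal A_n,$$
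$$\limsup\mathbf P(\delta^2M\le2\varepsilon)\le C\varepsilon^{7/4}\quad\text{if the true regions lie in }\mathcal B_n.$$

*Proof:* In $\mathcal A_n$, one arm has duration at most $\varepsilon$. Require all four partial-sum processes to stay below $\sqrt\varepsilon$ up to time $\varepsilon$. Require also that the three long ones stay below $-2\sqrt\varepsilon$ from time $\varepsilon$ to time $R$.

A driftless Brownian motion stays below $\sqrt\varepsilon$ on $[0,\varepsilon]$ and ends below $-3\sqrt\varepsilon$ with a positive probability that does not depend on $\varepsilon$. By the reflection principle, it then rises by less than $\sqrt\varepsilon$ over a further time $R$ with probability at least $c\sqrt\varepsilon$. A negative drift only helps. So our event has probability at least $c\varepsilon^{3/2}$ in the limit.

On this event, $Y(T)\le-\sqrt\varepsilon$ whenever $2\varepsilon<m(T)\le R$, because one of the two arms used by $T$ has run for longer than $\varepsilon$. The event is decreasing. Combine it by Harris's inequality with the event of Lemma 8 for $r=R$, and pass from $Y$ to $M$ as in that lemma. This proves the first bound.

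In $\mathcal B_n$, the event $\delta^2M\le2\varepsilon$ forces the maximum of $D$ over the box to be attained with both displacements at most $2\varepsilon$. By Lemma 5, its limiting probability is at most $P_\varepsilon^2$. Here $P_\varepsilon$ is the probability that the two-sided process formed from $W_+$ and $W_-$ attains its maximum over $[-R,R]$ in $[-2\varepsilon,2\varepsilon]$.

Without drift, the arcsine law bounds this probability by $C\varepsilon$. The Cameron–Martin density of the drifted law has all moments. Hölder's inequality therefore gives $P_\varepsilon\le C\varepsilon^{7/8}$. □

Let $\omega$ be the location of the maximum of the two-sided process with $W_+$ on the right and an independent $W_-$ on the left. Let $\omega_0$ be the location of the maximum of $W_+$ alone. Let $\omega'$ be a copy of $\omega$, independent of both. These locations are almost surely unique and finite. They are integers at fixed contrast, and have continuous laws at vanishing contrast.

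**Lemma 10:** *Assume (2), and let $\eta>0$. If $R$ is large enough and $\varepsilon$ is small enough, the following holds eventually for every admissible sequence with true regions $S(k,l)\in\mathcal B_n$. We have $\mathbf P(\delta^2M>R)\le\eta$, and for every product of intervals $E$,*
$$\big|\mathbf P\{\hat S=S(k',l')\text{ with }\delta^2(k'-k,\ l-l')\in E\}-\mathbf P\{(\omega,\omega')\in E\}\big|\le\eta .$$
*For $\mathcal A_n$, the same holds with $(\omega_0,\omega')$ in place of $(\omega,\omega')$.*

*Proof:* By (6), $\hat S$ lies in the box with limiting probability at least $1-C/R$. By Lemma 5, the maximizer of $D$ over the box converges in law to the pair of maximizers of the limiting processes over the corresponding intervals. For $\mathcal A_n$, first pass to subsequences on which $\delta^2k$ converges.

Truncation at $R$ changes these maximizers with probability tending to zero as $R\to\infty$. The short arm in $\mathcal A_n$ is empty at fixed contrast. At vanishing contrast, it carries the maximum with probability tending to zero as $\varepsilon\to0$, since $\max W_+>0$ almost surely. The approximation is uniform in $E$, because either all the variables are integer-valued or the limit laws have continuous marginals. □

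*Proof of Theorem 3:* We first claim that $R$ and $\varepsilon$ can be chosen so that, for some constants $p_A>p_B$, admissible sequences satisfy
$$\liminf\mathbf P(\delta^2M\le2\varepsilon)\ge p_A\ \text{ in }\mathcal A_n,\qquad \limsup\mathbf P(\delta^2M\le2\varepsilon)\le p_B\ \text{ in }\mathcal B_n.\tag{8}$$
At vanishing contrast, this follows from Lemma 9 with small $\varepsilon$.

At fixed contrast, the event in (8) is $\{M=0\}$. Put $\pi_\pm:=\mathbf P\{W_\pm(t)<0\text{ for all }t\ge1\}$. Both numbers lie in $(0,1)$. By Lemma 10, the two probabilities can be made arbitrarily close to $\pi_+^2\pi_-$ and $\pi_+^2\pi_-^2$, respectively. This proves (8).

Next, let $\mathbf P'$ be the law of the data with distributions $F_n,G_n$ and with the center of $\mathcal A_n$ as true region. Then $\mathbf P'(\delta^2M\le\varepsilon)$ is bounded away from zero. This follows from Lemma 8 at vanishing contrast, and from Lemma 10 with small $\eta$ at fixed contrast. On that event, the estimated partition belongs to $\mathcal A_n$, by Lemma 7.

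The center differs from $S_n$ at $O(\delta^{-2})$ nodes. So R.3 bounds the Kullback–Leibler divergence of $\mathbf P'$ from the true law $\mathbf P$. For every event $E$, the data-processing inequality gives
$$\mathbf P'(E)\log\frac1{\mathbf P(E)}\le \mathrm{KL}(\mathbf P'\,\|\,\mathbf P)+\log2=O(1).\tag{9}$$
The same argument applies to $\mathcal B_n$. Hence, in the true model and along our subsequence,
$$\liminf\mathbf P(\hat S\in\mathcal A_n)>0,\qquad\liminf\mathbf P(\hat S\in\mathcal B_n)>0.\tag{10}$$

(a) By (8), (10) and Lemma 4, the variable $\mathbf P^*(\delta^2M^*\le2\varepsilon)$ exceeds $(2p_A+p_B)/3$ with probability bounded away from zero. It also falls below $(p_A+2p_B)/3$ with probability bounded away from zero. So it cannot approach any deterministic sequence in probability.

(b) Suppose that a statistic estimated $\mathbf P(\delta^2M\le2\varepsilon)$ consistently at both centers. By (8), it would exceed $(p_A+p_B)/2$ with probability tending to 1 at the first center and to 0 at the second. This contradicts (9), applied to those two laws.

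(c) Let $\Lambda_\pm:=-\inf_{s\ge0}\log\mathbf Ee^{sW_\pm(1)}\in(0,\infty)$. We claim that, as $t\to\infty$,
$$\log\mathbf P(\omega\ge t)\sim\log\mathbf P(\omega_0\ge t)\sim-\Lambda_+t,\qquad\log\mathbf P(\omega\le-t)\sim-\Lambda_-t.\tag{11}$$
The maximal inequality for an exponential supermartingale gives
$$\mathbf P(\omega\ge t)\le\mathbf P(\omega_0\ge t)\le\mathbf P\{\sup_{s\ge t}W_+(s)\ge0\}\le e^{-\Lambda_+t}.$$

For the lower bound, fix a small $\nu>0$. Require that $|W_+(s)-\nu s|<\nu^2t/4$ for $s\le(1+\nu)t$, and that $\max W_-<\nu t$. For large $t$, these conditions force $\omega>t$. By the theorems of Mogulskii and Schilder (Dembo and Zeitouni 1998, Chapter 5), their probability is at least
$$\exp\{-(1+\nu)t\,[\Lambda^*(\nu)+o(1)]\},$$
where $\Lambda^*$ is the Cramér transform of $W_+(1)$. Since $W_+(1)$ takes both signs, $\Lambda^*(\nu)\to\Lambda^*(0)=\Lambda_+$ as $\nu\to0$. The other side is treated in the same way, which proves (11).

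For small $\alpha$, apply Lemma 10 with $\eta=\alpha/8$ and $R\ge2\log(1/\alpha)/\min(\Lambda_+,\Lambda_-)$. The proof of (10) remains valid for these $R$ and $\varepsilon$.

A node is in the zone exactly when its misclassification probability lies in $[\alpha/2,1-\alpha/2]$. For a node at time $t\le R$ on a long arm, this probability is within $\alpha/4$ of the corresponding tail probability in (11). The short arm contributes at most $\varepsilon$ to $\delta^2|Z|$. Every other node has misclassification probability at most $\alpha/8$.

Thus each long arm of type $\pm$ contributes $(1+o(1))\log(1/\alpha)/\Lambda_\pm$ to $\delta^2|Z|$. Here $o(1)$ refers to letting first $n\to\infty$ and then $\alpha\to0$. It follows that $\delta^2|Z|/\log(1/\alpha)$ equals
$$\frac2{\Lambda_+}+\frac1{\Lambda_-}+o(1)\ \text{ in }\mathcal A_n,\qquad\frac2{\Lambda_+}+\frac2{\Lambda_-}+o(1)\ \text{ in }\mathcal B_n.$$
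Fix any sufficiently small $\alpha$. By (10) and Lemma 4, $|Z^*|$ falls with nonvanishing probability in each of two ranges separated by a constant factor. Since $|Z|$ is deterministic, (c) follows. □

Theorem 1 follows from Theorems 2 and 3(a).

*Proof of Corollary 1:* Put $r_n:=n\delta_n^2$. The first and last rows of Table 1 follow from $\kappa_n\le2$ and $\kappa_n\ge1/r_n$, respectively. If $r_n=1$, then $\kappa_n=\min_q(q+n\langle qa\rangle)$, which diverges exactly when $a$ is irrational.

Let $r_n=n^{1-2\gamma}$ with $0<\gamma<1/2$. For rational $a$, both $\kappa_n\to\infty$ and the tabulated condition fail. For irrational $a$, a bounded subsequence of $\kappa_n$ gives integers $q\to\infty$ with $q^{1/(1-2\gamma)}\langle qa\rangle$ bounded. For the converse, take $n=\lceil q^{1/(1-2\gamma)}\rceil$.

Suppose next that $\kappa_n\le A$ for some $n\in[2^j,2^{j+1})$. Then $\langle qa\rangle\le A2^{-j}$ for some $q\le A2^{j+1}\delta_{2^j}^2$. Such slopes form a set of measure at most $8A^2\delta_{2^j}^2$. These bounds are summable when $\sum\delta_n^2/n<\infty$, and the Borel–Cantelli lemma gives the third row.

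If the series diverges, let $n(q):=\min\{n:r_n\ge q\}$. Then $1/n(q)$ is nonincreasing, and
$$\sum_q\frac1{n(q)}\ge\sum_n\frac{\lfloor r_n\rfloor}{n(n+1)}=\infty.$$
Khintchine's theorem (Cassels 1957, Chapter VII) says that, for almost every $a$, we then have $\langle qa\rangle<1/n(q)$ for infinitely many $q$. For these $q$, $\kappa_{n(q)}\le2$. This gives the second row.

Finally, if $q\langle qa\rangle\ge c$ for all $q$, then $\kappa_n\ge2\sqrt c/\delta_n\to\infty$. If $a$ is rational, the contrast $\delta_n=n^{-1/4}$ gives failure. In the remaining case, choose $q_j\to\infty$ with $q_j\langle q_ja\rangle\to0$, and put $n_j:=\lfloor1/\langle q_ja\rangle\rfloor$. Pass to a subsequence on which $n_j$ increases and $q_j/n_j$ decreases. Set $\delta_n^2:=q_j/n_j$ for $n_j\le n<n_{j+1}$. The normal shift model with this contrast satisfies R.1–R.3, and $\kappa_{n_j}\le2$. □

## 3. A CONFIDENCE ZONE FOR EVERY SLOPE

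Theorem 3(b) shows that changing the resampling scheme cannot give a locally uniform estimate of the error law. It is still possible to draw a reliable picture of the uncertainty, by calibrating each candidate in its own pattern of nodes.

For $T\in\mathcal T_n$, put
$$\Gamma(T):=\max_{T'\in\mathcal T_n}\|V(T')\|-\|V(T)\|.$$
Permute the data within $T$ and within $T^c$. Let $p(T)$ be the proportion of these permutations for which $\Gamma(T)$ is at least its observed value. Define
$$\hat Z:=\bigcup\{T\circ\hat S:\ p(T)>\alpha,\ |T\circ\hat S|\le N/2\}.$$
This zone does not depend on how the sides of $\hat S$ are labelled.

**Theorem 4: [Coverage and Size]**

*(a) For every $n$, every true region $S\in\mathcal T_n$ and any two distributions, $\hat Z$ contains all misclassified nodes with probability at least $1-\alpha$.*

*(b) Under R.1 and R.2, $|\hat Z|=O_P(\delta_n^{-2})$ for every line $\Theta$.*

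*(c) Assume R.1–R.3, vanishing contrast and $\alpha<1/2$. Consider any estimated partition and zone with the coverage property in (a). For each $\eta>0$ there is $c>0$ such that, for large $n$, the zone has at least $c\delta_n^{-2}$ nodes with probability at least $1-2\alpha-\eta$.*

*Proof:* (a) The law of the data is invariant under permutations within $S$ and $S^c$. So $\mathbf P\{p(S)\le\alpha\}\le\alpha$.

(b) Let constants depend also on $\alpha$. Apply Lemma 3 to the permutation distribution belonging to $T$. If $p(T)>\alpha$, it gives
$$\Gamma(T)\le C\sqrt N,\qquad\text{and}\qquad\Gamma(T)\le C/\|\Delta_T\|\ \text{ if }T\text{ is balanced}.\tag{12}$$
Label each such $T$ so that $|T\circ S_n|\le N/2$. Applying (3) to the actual data gives
$$\tfrac12\sigma h|T\circ S_n|\le U+\Gamma(T),\tag{13}$$
where $h/\delta\to\sqrt\beta$ in probability and $U=O_P(1/\delta)$.

By the first bound in (12), all retained candidates are within $O_P(\sqrt N/\delta)=o_P(N)$ nodes of $S_n$. With probability tending to one, they are therefore all balanced, and satisfy
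$$\|\Delta_T\|\ge\|V(T)\|/N\ge(\|V(S_n)\|-C\sqrt N)/N\ge c\delta .$$
The second bound in (12), inserted in (13), now puts them all within $r=O_P(\delta^{-2})$ nodes of $S_n$. Since $p(\hat S)=1$, the estimator is one of them. Hence $\hat Z\subset B(S_n,r)$ with probability tending to one, and Lemma 1 applies.

(c) Choose a line of irrational slope that cuts off $S_n$, and raise it. It meets nodes one at a time, so there is a candidate $T$ with $|T\circ S_n|=\lceil c/\delta^2\rceil$. For small $c$, R.3 and Pinsker's inequality make the total variation distance between the two data laws at most $\eta$.

With probability at least $1-2\alpha-\eta$, the estimated partition then agrees outside the zone with the partitions of both $S_n$ and $T$. On that event, the zone contains $T\circ S_n$ or its complement. □
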